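\documentclass[runningheads]{llncs}
\usepackage{bm,amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{}
\spnewtheorem{clm}{Claim}{\itshape}{}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\rpd}{\mathsf{RPDim}}
\newcommand{\fd}{\mathsf{FerDim}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\thrmaj}{\mathsf{THR}\circ\mathsf{MAJ}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Revealed Preference Dimension\\ under Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revealed Preference Dimension under Measurement Error}
\institute{}
\maketitle

\begin{abstract}
The revealed preference dimension of a directed graph is the least number of goods in a market whose data can generate it. When prices and quantities are exact, it is governed by matrix sign rank. This paper asks what happens when every comparison of two costs must hold by a factor $1+\eps$. We construct $n$-element posets which are realizable with $O(\log^2 n)$ goods, but for which every realization with at most $2^t$ goods has $\eps<2^{-2^t}$, where $t=\Theta(\log^{1/10}n)$. Prices and quantities may be arbitrary non-negative reals. The cause is a theorem about sign rank itself: a matrix of small sign rank can force catastrophic cancellation in all its realizations, up to exponentially larger dimension. For fixed $\eps\in(0,1]$ we give a combinatorial characterization instead. A class of graphs needs boundedly many goods if and only if its Ferrers dimension, with and without loops, is bounded; for posets, this is the order dimension. One step of the lower bound also shows that linear decision lists on $m$ variables can require threshold-of-majority circuits of size $2^{\Omega(m^{1/7})}$, answering two questions of Chattopadhyay, Mahajan, Mande and Saurabh.
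\keywords{Revealed Preference \and Matrix Sign Rank \and Partial Order \and Measurement Error.}
\end{abstract}

\section{Introduction}
An analyst seldom sees a consumer's valuation. She sees prices and purchases, and infers that a purchased bundle is preferred to any cheaper one. This inference goes back to Samuelson~\cite{Sam38}, and Afriat~\cite{Afr67} showed that it yields a complete test of rational behaviour; see~\cite{CE16} for an account of the theory. The recorded numbers, however, are never exact. Empirical work therefore discounts comparisons between bundles of nearly equal cost, either through an efficiency index~\cite{Afr73} or through a model of measurement error~\cite{Var85}.

\medskip\noindent\textbf{Revealed Preference Graphs:}
Suppose that bundle $\bm x_i\in\R^d_{\ge0}$ is bought at prices $\bm p_i\in\R^d_{\ge0}$, for $i=1,\dots,n$. The preference graph has an edge from $i$ to $j$ when $\ip{\bm p_i,\bm x_j}<\ip{\bm p_i,\bm x_i}$. Deb and Pai~\cite{DP14} showed that a small number of goods rules out some graphs, and the problem of describing the remaining ones was posed in~\cite{CE16}.

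Boodaghians~\cite{Boo18} named the least number of goods that generates a graph its \emph{RP dimension}, and expressed it through the sign rank of a signed adjacency matrix. He also showed that the RP dimension of a poset is at most its order dimension, and can be arbitrarily smaller.

A realization obtained from sign rank may depend on costs which agree to a great many digits, and no real data-set could certify such a graph. One might hope to repair this by adding some goods. Say that a data-set has \emph{tolerance} $\eps$ if each cost comparison defining its graph holds by a factor $1+\eps$.

\bigskip\noindent\textbf{Question:} Which graphs can be observed with few goods and tolerance $\eps$? Does sign rank still give the answer, at least roughly, once $\eps$ is small?\bigskip

Two lines of work on sign rank come close to this question. Goodman, Pollack and Sturmfels~\cite{GPS89}, and later Kang and M\"uller~\cite{KM12}, found low-dimensional configurations which need exponentially many digits. Their arguments do not allow the dimension to grow. Separations of sign rank from margin~\cite{BVW07,She08,HHL22} do allow any dimension. But the margin of an $n\times n$ sign matrix is never below $n^{-1/2}$, so these results concern only the first $O(\log n)$ digits.

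\subsubsection*{Summary of the results.}
The main result is that sign rank fails to give the answer even at a doubly exponentially small tolerance. For every large $t$ there is a poset with RP dimension $t^{O(1)}$, on $2^{t^{O(1)}}$ elements, which cannot be observed with $2^t$ goods and tolerance $2^{-2^t}$. The data are thus consistent with a rational consumer in a small market, yet in every market of up to $2^t$ goods some comparison hinges on about $2^t$ significant bits.

This is not a statement about the size of the numbers. Entries may be arbitrarily large or small, as they are in the realization of posets in~\cite{Boo18}, and only cancellation is counted. The same holds for general realizations of a sign matrix, with coordinates of either sign.

At the other end of the scale, we determine the classes of graphs that need boundedly many goods at a fixed tolerance. The answer is Ferrers dimension. In particular, the converse to the order-dimension bound of~\cite{Boo18}, which is false for exact data, holds up to an exponential at every fixed tolerance.

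Finally, one of our lemmas is a lower bound for threshold-of-majority circuits that applies to functions of small sign rank. It settles both questions about linear decision lists left open in~\cite{CMMS20}.

\section{Model, Preliminaries, and Summary of Results}
Graphs are directed and have no loops. A poset is identified with the graph of its strict order. We write $[n]=\{1,\dots,n\}$, and $\log$ is in base 2.

Following~\cite{Boo18}, vectors $\bm p_i\ge\bm 0$ and $\bm x_i$ in $\R^d$ \emph{realize} $G$ if its edges are exactly the pairs with $\ip{\bm p_i,\bm x_j}<\ip{\bm p_i,\bm x_i}$. The least such $d$ is $\rpd(G)$.

\begin{defn}[Robust RP dimension]
Let $0<\eps\le1$. Vectors $\bm p_i,\bm x_i\in\R^d_{\ge0}$ with $\ip{\bm p_i,\bm x_i}>0$ realize $G$ \emph{with tolerance $\eps$} if for all $i\ne j$,
\begin{align*}
(1+\eps)\ip{\bm p_i,\bm x_j}&\le\ip{\bm p_i,\bm x_i}&&\text{when }(i,j)\in G,\\
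\ip{\bm p_i,\bm x_j}&\ge(1+\eps)\ip{\bm p_i,\bm x_i}&&\text{when }(i,j)\notin G.
\end{align*}
The least such $d$ is denoted $\rpd_\eps(G)$.
\end{defn}

The tolerance does not depend on the units in which goods or money are measured. The corresponding notion for matrices is the following.

\begin{defn}[Stable sign realization]
Let $F$ be a matrix with entries $\pm1$. Vectors $\bm u_r,\bm v_c\in\R^D$, indexed by its rows and columns, \emph{realize} $F$ if $F(r,c)\ip{\bm u_r,\bm v_c}>0$ for all $r,c$. The least such $D$ is the \emph{sign rank} of $F$. The realization is \emph{$\eps$-stable} if for all $r,c$,
\[
|\ip{\bm u_r,\bm v_c}|\ \ge\ \eps\sum_{l=1}^D|u_{rl}v_{cl}|.
\]
\end{defn}

Here $1/\eps$ bounds the condition number of each inner product with respect to relative errors in the coordinates.

\begin{defn}[Ferrers dimension]
A relation on a finite set is a \emph{Ferrers relation} if its out-neighbourhoods are nested. Equivalently, it has the form $\{(i,j):b(j)\le a(i)\}$ for integer-valued $a$ and $b$. The \emph{Ferrers dimension} of a relation is the least positive number of Ferrers relations whose intersection it is. We write $\fd(G)$ for the larger of the Ferrers dimensions of $G$, and of $G$ with all loops added.
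\end{defn}

The order dimension of a poset is the least number of total orders whose intersection it is. It equals the Ferrers dimension of the poset with loops added~\cite{Cog82,DDF84}. Strict total orders are Ferrers relations too, so $\fd$ of a poset is its order dimension.

\subsection{Results}
We begin with the main result.

\begin{theorem}\label{thm:main}
For every sufficiently large integer $t$ there is a poset $G$ of height two, on $n=2^{\Theta(t^{10})}$ elements, such that $\rpd(G)=O(\log^2n)$, while
\[
\rpd_\eps(G)>2^t\qquad\text{for }\eps=2^{-2^t}.
\]
\end{theorem}

It follows from a statement about matrices.

\begin{theorem}\label{thm:matrix}
For every sufficiently large integer $\kappa$, with $P=2^\kappa$, there is a square sign matrix with $2^{\Theta(\kappa^{10})}$ rows and sign rank $O(\kappa^{17})$ which has no $2^{-P/2}$-stable realization in dimension at most $P$.
\end{theorem}

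The proof has two parts. We first find a matrix $F$ whose low-rank realizations must have entries of very different magnitudes. This alone does not exclude stability, since the entries of a stable realization may be arbitrarily far apart. However, we show that they can always be made comparable on some dense rectangle. The second part therefore combines many copies of $F$, with a hidden choice of which copy is in force, so that every dense rectangle contains a large piece of $F$.

Our next result concerns fixed tolerances.

\begin{theorem}\label{thm:ferrers}
For every graph $G$ and every $0<\eps\le1$,
\[
\frac{\log\fd(G)}{\log(11/\eps)}\ \le\ \rpd_\eps(G)\ \le\ 2\,\fd(G).
\]
\end{theorem}

The Ferrers relations for the lower bound come from a finite family of Cobb--Douglas utilities.

For the last result, a \emph{linear decision list} is a sequence of linear threshold queries to the input bits, each with an output; the first satisfied query decides. A $\thrmaj$ circuit is a threshold gate with arbitrary weights applied to majority gates, whose inputs are literals or constants. Its size is the number of wires.

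\begin{theorem}\label{thm:ldl}
For infinitely many $m$, some linear decision list of length at most $m$ on $m$ variables requires $\thrmaj$ circuits of size $2^{\Omega(m^{1/7})}$. Consequently, linear decision lists of polynomial length are strictly weaker when their weights are polynomially bounded integers.
\end{theorem}

Chattopadhyay and Mande~\cite{CM18} proved such a bound for decision lists of \emph{equalities}, by showing that they have large sign rank. Linear decision lists have small sign rank~\cite{HP15}, so that method cannot apply.

\section{Robust RP Dimension and Sign Rank -- Proofs of Theorems~\ref{thm:main} and~\ref{thm:matrix}}\label{sec:main}
Throughout this section $\kappa$ is sufficiently large, and
\[
P=2^\kappa,\qquad L=P^8,\qquad k=200\kappa,\qquad\delta=2^{-k^2}.
\]

The \emph{discrepancy} of a sign matrix $M$ under a distribution $\mu$ on its entries is the maximum of $|\sum_{X\times Y}\mu(\xi,\eta)M(\xi,\eta)|$ over all rectangles $X\times Y$. We start from the matrix indexed by $\xi,\eta\in\{0,1\}^\ell$ whose entries are the signs of
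\begin{equation}\label{eq:omb}
-1-\sum_{j=1}^\ell(-2)^j\xi_j\eta_j .
\end{equation}
An entry is positive when the largest $j$ with $\xi_j=\eta_j=1$ exists and is odd. Buhrman, Vereshchagin and de Wolf~\cite{BVW07} showed that this matrix has discrepancy $2^{-\Omega(\ell^{1/3})}$ under some distribution. Fix $\ell=\Theta(k^6)$ so that this is at most $\delta/2$.

We need the distribution to have uniform marginals. Round its values to multiples of $1/q$, where $q=2\cdot4^\ell/\delta$; the discrepancy stays at most $\delta$. Repeat each row and column $q$ times its marginal probability, and spread the mass of each entry evenly over its copies. This does not increase the discrepancy, since a bilinear form on a product of cubes is extremal at vertices. We obtain a $q\times q$ sign matrix $M$ with discrepancy at most $\delta$ under a distribution $\mu$ with uniform marginals. By~\eqref{eq:omb}, it has a realization $A_M$ of rank at most $\ell+1$, with $1\le|A_M|\le2^{\ell+1}$.

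Let $\Omega=[L]^k\times[q]^k$ and $N=|\Omega|$. For a row $r=(a,\xi)$ and a column $c=(b,\eta)$ in $\Omega$, define
\[
F(r,c)=\begin{cases}M(\xi_i,\eta_i)&\text{if $i$ is the least index with }a_i\ge b_i,\\-1&\text{if there is no such index.}\end{cases}
\]

\begin{lemma}\label{lem:upper}
$F$ is the sign pattern of a matrix $A_F$ of rank $O(\kappa^7)$.
\end{lemma}
\begin{proof}
Let $w_i=(2L)^{k-i}$ and $K>k2^{\ell+1}+1$, and set
\[
A_F(r,c)=-1+\sum_{i=1}^kK^{w_i(2a_i-2b_i+1)}A_M(\xi_i,\eta_i).
\]
The rank is at most $k(\ell+1)+1$. If $i$ is the least index with $a_i\ge b_i$, then its exponent is at least $w_i$ and all others are at most $w_i-1$, so term $i$ decides the sign. If there is no such index, all exponents are negative and the constant decides it.\qed
\end{proof}

We will use two elementary facts about matrices of low rank.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] If the joint distribution of $U$ and $V$ is a matrix of rank at most $\rho$, then their mutual information satisfies $I(U;V)\le\log\rho$.
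\item[(b)] If a $q\times q$ matrix $A'$ has rank at most $P$, entries in $[-1,1]$, and $M\cdot A'\ge0$ entrywise, then $\E_\mu|A'|\le4P\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $Q(u,v)=p(u,v)/\sqrt{p(u)p(v)}$ has operator norm at most 1 and rank at most $\rho$. By Jensen's inequality, $I(U;V)\le\log\|Q\|_F^2\le\log\rho$.

(b) Choose rows of $A'$ forming a basis of maximum volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. So $A'$ is a sum of at most $P$ products $f(\xi)g(\eta)$ with $|f|,|g|\le1$. Splitting $f$ and $g$ by sign gives $\E_\mu[Mfg]\le4\delta$. Finally, $|A'|=M\cdot A'$.\qed
\end{proof}

The first part of the argument is the following lemma. It must hold for every large principal submatrix, because that is all the second part will provide.

\begin{lemma}\label{lem:core}
Let $\Omega_0\subseteq\Omega$ with $|\Omega_0|\ge N/P^4$. No real matrix $A$ on $\Omega_0\times\Omega_0$ has the signs of $F$, rank at most $P$, and $1\le|A|<2^P$ in every entry.
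\end{lemma}

Suppose that such an $A$ exists. Call a pair $((a,\xi),(b,\eta))$ \emph{weak} if $a_i\le b_i$ for all $i$, and \emph{strict} if $a_i<b_i$ for all $i$. We will find a submatrix with more than $P$ rows that has large strict entries on its diagonal. Its other entries will be weak but not strict, and the discrepancy of $M$ will make them tiny.

The bound on the entries is used only in the first claim. The packing step in its proof is the pigeonhole argument familiar from Siegel's lemma.

\begin{clm}\label{clm:matching}
After multiplying $A$ by a positive constant, there are sets of rows and columns $R,C\subseteq\Omega_0$, of a common size $s\ge N/L^2$, such that $|A|\le1$ on all weak pairs of $R\times C$, and some perfect matching $\mathcal M$ between $R$ and $C$ consists of strict pairs with $|A|\ge1/(4L)$.
\end{clm}
\begin{proof}
Let $\nu_j$ be the size of a maximum matching in the bipartite graph of weak pairs with $|A|\ge2^j$. Then $\nu_0=|\Omega_0|$ and $\nu_P=0$, so $\nu_j-\nu_{j+1}\ge N/P^5$ for some $j$. By K\"onig's theorem, $\nu_{j+1}$ rows and columns cover all weak pairs with $|A|\ge2^{j+1}$. Delete them. At least $N/P^5$ edges of a maximum matching at level $j$ survive; let $R_0$ and $C_0$ be their rows and columns. These edges have $|A|\ge2^j$, and all weak pairs of $R_0\times C_0$ have $|A|<2^{j+1}$.

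Partition the rows into \emph{lines} $\{(a+z\bm1,\xi):z\in\Z\}\cap\Omega$, each ordered by $z$. There are at most $kN/L$ lines, each with at most $L$ rows. Call a surviving edge $(r,c)$ \emph{new} if
\[
|A(r,c)|>2\sum_{r'}|A(r',c)|,
\]
where $r'$ ranges over the rows of $R_0$ preceding $r$ on its line.

Suppose that one line carries $e$ new edges, and consider the $2^e$ subset sums of the corresponding rows of $A$. Any two differ by more than $1/2$ in the column matched to the last row on which the subsets differ. All of them lie in a sup-norm ball of radius $L2^P$, in a space of dimension at most $P$. Comparing volumes gives $2^e\le(1+4L2^P)^P$, so $e\le2P^2$. There are therefore at most $2kN/P^6\le N/(2P^5)$ new edges in all.

For each surviving edge $(r,c)$ that is not new, some preceding row $r'\in R_0$ has $|A(r',c)|\ge2^j/(2L)$. The pair $(r',c)$ is strict. Each $r'$ is chosen at most $L$ times, so these pairs contain a matching of size at least $N/(2P^5L)\ge N/L^2$. Dividing $A$ by $2^{j+1}$ proves the claim.\qed
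\end{proof}

Next we spread this matching into a distribution. The idea of rescaling rows and columns to balance a realization is due to Forster~\cite{For02}, though our scaling is different. We use the theorem of Sinkhorn and Knopp~\cite{SK67}: if the support of a non-negative square matrix contains a perfect matching, then some sequence of its positive row and column scalings converges to a doubly stochastic matrix.

Let $\tau=L^{-2k-4}$, and call a pair in $R\times C$ \emph{good} if it is strict and $|A|\ge\tau$.

\begin{clm}\label{clm:pi}
There is a distribution $\pi$ on the strict pairs of $R\times C$, with uniform marginals, which gives the good pairs probability at least $1/2$, and which has rank at most $P^2$ on every rectangle consisting of strict pairs.
\end{clm}
\begin{proof}
Let $W$ equal $A^2$ (entrywise) on the strict pairs of $R\times C$, and 0 elsewhere. There are scalings $\pi_j(r,c)=f_j(r)g_j(c)W(r,c)$, of total mass 1, converging to a distribution $\pi$ with uniform marginals. On a rectangle of strict pairs each $\pi_j$ has rank at most $P^2$, and hence so does $\pi$.

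The uniform distribution on $\mathcal M$ has the same marginals as $\pi$. So $\log\pi_j-\log W$ has the same mean under both, that is,
\begin{equation}\label{eq:means}
2\,\E_\pi\log|A|=\E_\pi\log\pi_j-\E_{\mathcal M}\log\pi_j+2\,\E_{\mathcal M}\log|A|.
\end{equation}
The first term on the right tends to $-H(\pi)\ge-2\log s$.

For the second term, group the edges of $\mathcal M$ by the value of $(a,b)$. The rows and columns of a group span a rectangle $Z$ of strict pairs. These rectangles are disjoint, and there are at most $L^{2k}$ of them. On $Z$, the matrix $\sqrt{f_j(r)g_j(c)}\,A(r,c)$ has rank at most $P$ and squared Frobenius norm $\pi_j(Z)$. Its trace norm is then at most $\sqrt{P\pi_j(Z)}$, and this bounds the sum of its absolute values along a matching. By Cauchy--Schwarz, $\sum_{\mathcal M}\sqrt{\pi_j}\le\sqrt P L^k$. By Jensen's inequality, $\E_{\mathcal M}\log\pi_j\le2\log(\sqrt PL^k/s)$.

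Taking the limit in~\eqref{eq:means} gives
\[
\E_\pi\log\frac1{|A|}\ \le\ \log\bigl(4L\sqrt PL^k\bigr)\ \le\ (k+2)\log L .
\]
Since $|A|\le1$ on the support of $\pi$, Markov's inequality completes the proof.\qed
\end{proof}

A strict pair determines a box with opposite corners $a$ and $b$. We now show that the other corners of these boxes are also well spread. For $S\subseteq[k]$, with complement $T$, let $U_S$ be the set of triples $(z,\xi,\eta)\in[L]^k\times[q]^k\times[q]^k$ for which some good pair $((a,\xi),(b,\eta))$ has $a_S=z_S$ and $b_T=z_T$.

\begin{clm}\label{clm:corners}
For every $S$, the set $U_S$ has density at least $L^{-18}/4$.
\end{clm}
\begin{proof}
Draw $((a,\xi),(b,\eta))$ from $\pi$. For a tuple $U$ of coordinates, let $\df(U)\ge0$ be the logarithm of the size of the product set in which $U$ lies, minus $H(U)$. Then $\df(a,\xi)=\df(b,\eta)=\log(N/s)\le2\log L$.

Given $b$, the pair is confined to a rectangle of strict pairs. Lemma~\ref{lem:facts}(a) gives $I(a,\xi\,;\eta\mid b)\le2\log P$. Hence
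\[
H(\eta\mid a,\xi)\ \ge\ H(\eta\mid b)-2\log P\ \ge\ k\log q-2\log L-2\log P,
\]
and so $\df(a,\xi,\eta)\le4\log L+2\log P$. By symmetry, $\df(b,\xi,\eta)$ obeys the same bound.

Write $H'$ for entropy conditioned on $(\xi,\eta)$. Given $(\xi,\eta,a_T,b_S)$, the condition $a_S<b_S$ involves only the row, and $a_T<b_T$ involves only the column. So the pair is again confined to a rectangle of strict pairs, and the conditional mutual information of $a_S$ and $b_T$ is at most $2\log P$. The same holds with $S$ and $T$ exchanged. Written out, these bounds are
\begin{align*}
H'(a,b_S)+H'(a_T,b)-H'(a,b)-H'(a_T,b_S)&\le2\log P,\\
H'(a,b_T)+H'(a_S,b)-H'(a,b)-H'(a_S,b_T)&\le2\log P.
\end{align*}
Submodularity of entropy gives
\begin{align*}
H'(a,b_S)+H'(a,b_T)&\ge H'(a,b)+H'(a),\\
H'(a_S,b)+H'(a_T,b)&\ge H'(a,b)+H'(b).
\end{align*}
Combining the four inequalities,
\[
H'(a_S,b_T)+H'(a_T,b_S)\ \ge\ H'(a)+H'(b)-4\log P.
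\]
Since $\df(a_T,b_S,\xi,\eta)\ge0$, it follows that
\[
\df(a_S,b_T,\xi,\eta)\le\df(a,\xi,\eta)+\df(b,\xi,\eta)+4\log P\le9\log L.
\]
The tuple $(a_S,b_T,\xi,\eta)$ lies in $U_S$ with probability at least $1/2$. If $U_S$ has density $\rho$, this forces $\df(a_S,b_T,\xi,\eta)\ge\frac12\log(1/\rho)-1$. The claim follows.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:core}]
Choose $z\in[L]^k$ uniformly, and choose $(\alpha_i,\beta_i)\sim\mu$ for each $i\in[k]$, all independently. For each $S\subseteq[k]$ of size $k/2$, let $\xi^S$ agree with $\alpha$ on $S$, and let $\eta^S$ agree with $\beta$ outside $S$. Fill all their other coordinates with fresh uniform elements of $[q]$.

As $\mu$ has uniform marginals, each triple $(z,\xi^S,\eta^S)$ is uniformly distributed. Call $S$ \emph{successful} if this triple is in $U_S$, and let $J$ be the number of successful sets. By Claim~\ref{clm:corners},
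\begin{equation}\label{eq:many}
\E J\ \ge\ \binom k{k/2}\frac{L^{-18}}4\ \ge\ \frac{2^{56\kappa}}{4(k+1)}\ >\ P+1.
\end{equation}

For each successful $S$, fix a good pair $r^S=(a^S,\xi^S)$, $c^S=(b^S,\eta^S)$ witnessing its success. Then $a^S\le z$, with equality exactly on $S$, and $b^S\ge z$, with equality exactly outside $S$. For distinct successful $S$ and $S'$, the pair $(r^S,c^{S'})$ is therefore weak, with equality exactly on the non-empty set $S\setminus S'$.

To bound these entries, take any distinct $S,S'$ of size $k/2$, and let $i=\min(S\setminus S')$. Define
\[
Z_{S,S'}=\sum_{a,b}\bigl|A\bigl((a,\xi^S),(b,\eta^{S'})\bigr)\bigr|,
\]
where the sum is over $a\le b$ whose first equal coordinate is $i$, and terms outside $R\times C$ count as zero.

Fix $a$, $b$ and all random choices except $(\alpha_i,\beta_i)$. The corresponding term is $|A'(\alpha_i,\beta_i)|$, where $A'$ is a $q\times q$ matrix of rank at most $P$. Its entries lie in $[-1,1]$ by Claim~\ref{clm:matching}, and its non-zero entries have the signs of $M$ by the definition of $F$. Lemma~\ref{lem:facts}(b) now gives $\E Z_{S,S'}\le4P\delta L^{2k}$.

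Let $Z$ be the sum of all the $Z_{S,S'}$. If $Z<\tau$, then the $J\times J$ matrix $\bigl(A(r^S,c^{S'})\bigr)$ is strictly diagonally dominant, hence non-singular, and $J\le P$. Since $J\le2^k$ always, Markov's inequality gives
\[
\E J\ \le\ P+2^k\,\E Z/\tau\ \le\ P+8^k\cdot4P\delta L^{4k+4}\ \le\ P+1,
\]
where we used $L=2^{k/25}$ and $\delta=2^{-k^2}$. This contradicts~\eqref{eq:many}.\qed
\end{proof}

We turn to the second part of the argument. The next lemma is the only place where stability is used.

\begin{lemma}\label{lem:rectangle}
Take an $\eps$-stable realization in $\R^D$ of a square sign matrix. There are sets $X$ and $Y$, containing at least a $1/D$ fraction of the rows and of the columns, such that after scaling the vectors by positive factors, $\eps\le|\ip{\bm u_r,\bm v_c}|\le D$ on $X\times Y$.
\end{lemma}
\begin{proof}
Let $T(r,c)=\max_l|u_{rl}v_{cl}|>0$. Choose a perfect matching of rows to columns that maximizes the product of the values of $T$. Label each edge by an index attaining the maximum in $T$. Let $l$ be the most frequent label, and let $X$ and $Y$ be the rows and columns of the edges labelled $l$. For two such edges $(r,c)$ and $(r',c')$, optimality of the matching gives
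\[
T(r,c')\,T(r',c)\ \le\ T(r,c)\,T(r',c')\ =\ |u_{rl}v_{c'l}|\cdot|u_{r'l}v_{cl}|.
\]
Each factor on the left is at least the corresponding positive factor on the right, so equality holds in both. Thus $T(r,c)=|u_{rl}v_{cl}|$ throughout $X\times Y$. Dividing $\bm u_r$ by $|u_{rl}|$ and $\bm v_c$ by $|v_{cl}|$ makes $T=1$ there.\qed
\end{proof}

It remains to select among $k$ copies of $F$ in a way that no dense rectangle can control. Let $h=3\kappa^9$ and $\Sigma=(\Z_3^h)^k$. For $\sigma,\sigma'\in\Sigma$ and $i\in[k]$, let $I_i(\sigma,\sigma')$ be the number of positions in which their $i$-th blocks agree, minus $h/3$. As a matrix, $I_i$ has rank at most $3h+1$. Let $\mathcal D_i$ be the uniform distribution on the pairs with $I_i=1$ and $I_j=0$ for all $j\ne i$.

The following lemma is of Frankl--R\"odl type~\cite{FR87}. We derive it from hypercontractivity, as Klartag and Regev~\cite{KR11} did for orthogonality on the sphere.

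\begin{lemma}\label{lem:hitting}
If $f,g:\Sigma\to[0,1]$ have means at least $1/(2P)$, then for every $i$,
\[
\E_{\mathcal D_i}\bigl[f(\sigma)g(\sigma')\bigr]\ \ge\ \tfrac12\,\E f\,\E g .
\]
\end{lemma}
\begin{proof}
Under $\mathcal D_i$, we have $\sigma'=\sigma+w$, where $\sigma$ is uniform and independent of $w$. The blocks of $w$ are independent, each uniform among the words with a prescribed number of zeros, either $h/3$ or $h/3+1$. The expectation equals $\sum_\chi\lambda(\chi)\overline{\hat f(\chi)}\hat g(\chi)$, where $\chi$ ranges over the characters of $\Sigma$ and $\lambda(\chi)=\E\chi(w)$. Write $|\chi|$ for the number of coordinates on which $\chi$ is non-trivial.

Consider one block. By symmetry, its contribution to $\lambda(\chi)$ is a real factor $\lambda_j$ depending only on the number $j$ of non-trivial coordinates in it. Directly, $|\lambda_1|\le3/(2h)$. The mode of the number of zeros in a uniform word is $h/3$, so the permitted words have density at least $1/(4h)$ in either case. Parseval's identity gives $2^j\binom hj\lambda_j^2\le4h$, and hence $\lambda_j^2\le4h\,(j/2h)^j$.

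Put $\theta=h^{-1/8}$. The bounds above yield $|\lambda_j|\le\theta^j$ for $j\le h^{1/4}$. For larger $j$ they yield $\lambda_j^2\le4h\,2^{-h^{1/4}}$, so $|\lambda_j|\le1/(16P^2)$. Multiplying over the blocks,
\[
|\lambda(\chi)|\le\theta^{|\chi|}+1/(16P^2).
\]

The general hypercontractivity theorem~\cite[Ch.~10]{OD14} states that on powers of $\Z_3$, for $p>2$ and $0\le\rho\le(p-1)^{-1/2}3^{1/p-1/2}$, we have $\sum_\chi\rho^{2|\chi|}|\hat f(\chi)|^2\le\|f\|_{p/(p-1)}^2$. Take $p=1/(3\theta)$ and $\rho^2=\theta$. Since $0\le f\le1$ and $\theta\kappa\to0$,
\[
\sum_{\chi\ne1}\theta^{|\chi|}|\hat f(\chi)|^2\ \le\ (\E f)^{2-6\theta}-(\E f)^2\ \le\ \tfrac14(\E f)^2,
\]
and likewise for $g$. By Cauchy--Schwarz, the non-trivial characters contribute at most $\frac14\E f\,\E g+1/(16P^2)\le\frac12\E f\,\E g$ in absolute value.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:matrix}]
Index rows and columns by $\Sigma\times\Omega^k$, a set of size $2^{\Theta(\kappa^{10})}$. Let $F^*$ be the sign pattern of
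\[
\bigl((\sigma,r_1,\dots,r_k),(\sigma',c_1,\dots,c_k)\bigr)\ \longmapsto\ \sum_{i=1}^kI_i(\sigma,\sigma')\,A_F(r_i,c_i),
\]
with zeros counted as positive. Adding a small positive constant to this matrix realizes $F^*$. By Lemma~\ref{lem:upper}, its sign rank is $O(k\cdot h\cdot\kappa^7)=O(\kappa^{17})$. When $(\sigma,\sigma')$ is in the support of $\mathcal D_i$, the entry of $F^*$ is $F(r_i,c_i)$.

Suppose that $F^*$ has a $2^{-P/2}$-stable realization in dimension at most $P$. Lemma~\ref{lem:rectangle} gives sets $X,Y$ of density at least $1/P$, and a matrix on $X\times Y$ with the signs of $F^*$ and rank at most $P$. After multiplication by $2^{P/2}$, its entries have absolute value in $[1,2^P)$.

For a uniform element of $X$, subadditivity of entropy gives $\sum_i\df(r_i)\le\kappa$. The same holds for $Y$. So for some $i$, both $\df(r_i)$ and $\df(c_i)$ are at most $2\kappa/k=1/100$. By Pinsker's inequality, both variables are within total variation distance $1/16$ of uniform. Hence, for at least half of all $\omega\in\Omega$, both take the value $\omega$ with probability at least $1/(2N)$.

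For such an $\omega$, let $f(\sigma)$ be the fraction of the rows with first part $\sigma$ and $r_i=\omega$ that lie in $X$. Define $g$ similarly from $Y$. Both have mean at least $1/(2P)$, so Lemma~\ref{lem:hitting} applies.

Now draw $\omega$ uniformly, set $r_i=c_i=\omega$, draw $(\sigma,\sigma')$ from $\mathcal D_i$, and draw all other $r_j,c_j$ uniformly and independently. The resulting pair lies in $X\times Y$ with probability at least $1/(16P^2)\ge P^{-4}$. We can therefore fix everything but $\omega$ so that this happens for a set $\Omega_0$ of at least $N/P^4$ values of $\omega$. On the corresponding rows and columns, our matrix has the signs of $F$ on $\Omega_0\times\Omega_0$. This contradicts Lemma~\ref{lem:core}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take $F^*$ with $\kappa=t+2$. The elements of $G$ are its rows and its columns, numbered $1,\dots,n$, with an edge from column $c$ to row $r$ when $F^*(r,c)=+1$. This is a poset of height two, and $n=2^{\Theta(t^{10})}$.

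For the upper bound, let $\bm u_r,\bm v_c\in\R^D$ realize $F^*$, with $D=O(t^{17})=O(\log^2n)$. Put $\bm u_j=\bm0$ when $j$ is a column, and $\bm v_i=\bm0$ when $i$ is a row. Set $\bm x_j=(\bm u_j,j,j^2)$ and $\bm p_i=(-K\bm v_i,-2i,1)$. Then
\[
\ip{\bm p_i,\bm x_j-\bm x_i}=(j-i)^2-K\ip{\bm u_j,\bm v_i}.
\]
For large $K$ and $i\ne j$, this is negative on edges and positive on non-edges. Append one good, at price zero, so that the coordinates of every bundle sum to zero. Adding a constant to all prices, and then a constant to all quantities, leaves the displayed differences unchanged and makes the data positive. Thus $\rpd(G)\le D+3$.

For the lower bound, suppose that $G$ is realized with $d\le2^t$ goods and tolerance $\eps=2^{-2^t}$. The vectors $\bm u_r=(\bm x_r,1)$ and $\bm v_c=(-\bm p_c,\ip{\bm p_c,\bm x_c})$ realize $F^*$ in dimension $d+1\le P$. Each inner product is the difference of two costs, and the absolute values of its terms add up to their sum. The realization is therefore $\eps/(2+\eps)$-stable. As $\eps/3\ge2^{-P/2}$, this contradicts Theorem~\ref{thm:matrix}.\qed
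\end{proof}

\section{Robust RP Dimension and Order Dimension -- Proof of Theorem~\ref{thm:ferrers}}
The upper bound adapts the exponential embedding used for posets in~\cite{Boo18}. The lower bound approximates a sum by weighted geometric means, a device from geometric programming~\cite{Duf70}. Non-negative factorizations with a multiplicative gap have also been studied in communication complexity~\cite{GW16}.

\begin{lemma}\label{lem:gap}
Let $\bm p_i,\bm x_j\in\R^d_{\ge0}$ and $0<\eps\le1$, and suppose that no $\ip{\bm p_i,\bm x_j}$ lies strictly between $1$ and $1+\eps$. Then the relation $Q=\{(i,j):\ip{\bm p_i,\bm x_j}\le1\}$ has Ferrers dimension at most $(11/\eps)^d$.
\end{lemma}
\begin{proof}
Let $s=\lceil2d/\eps\rceil$. Consider the probability vectors $\bm w\in\R^d$ whose entries are multiples of $1/s$. There are at most $\binom{s+d}d\le(11/\eps)^d$ of them. For each, let
\[
Q_{\bm w}=\Bigl\{(i,j):\prod_{l:\,w_l>0}(p_{il}x_{jl}/w_l)^{w_l}\le1\Bigr\}.
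\]
The product is a function of $i$ times the Cobb--Douglas utility $\prod_lx_{jl}^{w_l}$, so $Q_{\bm w}$ is a Ferrers relation. By the weighted AM--GM inequality, $Q\subseteq Q_{\bm w}$.

Suppose $(i,j)\notin Q$, and let $\gamma_l=p_{il}x_{jl}/\ip{\bm p_i,\bm x_j}$. Let $\bm w$ be the empirical distribution of $s$ independent samples from $\bm\gamma$. In natural units, its divergence satisfies
\[
\E\,\mathrm{KL}(\bm w\|\bm\gamma)\ \le\ \E\sum_{l:\,\gamma_l>0}\frac{(w_l-\gamma_l)^2}{\gamma_l}\ \le\ \frac{d-1}s\ <\ \ln(1+\eps).
\]
For some outcome $\bm w$, the product defining $Q_{\bm w}$ therefore equals $\ip{\bm p_i,\bm x_j}e^{-\mathrm{KL}(\bm w\|\bm\gamma)}>1$. Hence $Q=\bigcap_{\bm w}Q_{\bm w}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ferrers}]
Take a realization with tolerance $\eps$, and scale the prices so that $\ip{\bm p_i,\bm x_i}=1$. Lemma~\ref{lem:gap} applies, and its relation is $G$ with loops added. After multiplying all prices by $1+\eps$ it applies again, and its relation is $G$. This proves the lower bound.

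For the upper bound, let $f=\fd(G)$. Represent a Ferrers relation $b(j)\le a(i)$ by one good, with price $K^{-a(i)-1/2}$ and quantity $K^{b(j)}$, where $K=(8f)^2$. This good costs at most $1/(8f)$ on pairs in the relation, and at least $8$ on other pairs. An intersection of at most $f$ such relations gives a group of goods whose total cost is at most $1/8$ on the intersection, and at least $8$ elsewhere.

Take one group for $G$ with loops added, and a second for $G$. For each $i$, scale down the prices of the second group so that it contributes exactly 1 to $\ip{\bm p_i,\bm x_i}$. Then $1\le\ip{\bm p_i,\bm x_i}\le9/8$, edges cost at most $1/4$, and non-edges with $i\ne j$ cost at least $8$. This realization has at most $2f$ goods and tolerance 1.\qed
\end{proof}

\section{Linear Decision Lists -- Proof of Theorem~\ref{thm:ldl}}
Consider the function defining $F$ in Section~\ref{sec:main}, with each $a_i,b_i$ written in binary and each $\xi_i,\eta_i$ ranging over $\{0,1\}^\ell$. It has $m=2k(\ell+8\kappa)=\Theta(\kappa^7)$ variables. It is computed by the following list. For $i=1,\dots,k$ in turn, and for $j=\ell,\dots,1$, ask whether
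\[
a_i-b_i+L(\xi_{ij}+\eta_{ij}-2)\ge0,
\]
and if so output $+1$ for odd $j$ and $-1$ for even $j$. Before moving to the next $i$, ask whether $a_i\ge b_i$, and if so output $-1$. The default output is $-1$. This list has length at most $m$.

Suppose that a $\thrmaj$ circuit of size $s$ computes the function. The row variables contribute one of at most $s+1$ values to each majority gate, so the matrix of that gate has rank at most $s+1$. The top gate may be given integer weights of magnitude $2^{O(s\log s)}$, with a weighted sum that never vanishes~\cite{Mur71}. This sum is a matrix of rank $O(s^2)$, with entries of absolute value between $1$ and $2^{O(s\log s)}$. After repeating and deleting rows and columns, it has the signs of $F$. Lemma~\ref{lem:core} with $\Omega_0=\Omega$ gives $s\ge P^{1/3}=2^{\Omega(m^{1/7})}$.

A list with polynomial length and polynomially bounded integer weights has a $\thrmaj$ circuit of polynomial size: give the $j$-th query weight $\pm2^{-j}$, according to its output, and treat the default as a last query which always holds. The second assertion follows.\qed

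\section{Further Work}
Theorem~\ref{thm:main} uses polylogarithmically many goods, and we have made no attempt to optimize its exponents. We do not know whether the bound $2^t$, on both the goods and the significant bits, can be raised to $n^{\Omega(1)}$.

\bigskip\noindent\textbf{A Fixed Number of Goods.} Our method says nothing about graphs of constant RP dimension, since the diagonally dominant submatrix of Lemma~\ref{lem:core} has at most $2^k$ rows. It remains open whether every such graph can be realized with polylogarithmically many goods and tolerance $2^{-\operatorname{polylog}n}$.

\end{document}
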